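# Nonrandomized Neyman–Pearson Learners Can Guarantee Only Half the Optimal Power on Uncountable Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Neyman–Pearson (NP) learning, one uses training data to approximate the most powerful classifier whose false alarm probability is at most $\alpha\in(0,1)$. Scott and Nowak studied this problem for nonrandomized classifiers, gave conditions for strong universal consistency, and noted the lack of an oracle inequality for the false alarm error. This paper finds limits on such guarantees for all learners that output nonrandomized classifiers on a standard Borel space. If the space is uncountable, no learner is universally consistent. A learner that asymptotically respects the level for all distributions can guarantee half of the optimal power, and no larger fraction. If the space is countably infinite, strong universal consistency is possible. However, for some fixed distribution it forces infinitely many violations of the level of size at least $(1-o(1))\sqrt{2\alpha(1-\alpha)\log\log n_0/n_0}$, where $n_0$ is the class 0 sample size. One learner attains both limits, including the constants. Finally, we give a hierarchy on which the false alarm bound for NP structural risk minimization cannot be improved in order while retaining its miss bound, even when the simplest class contains an optimal classifier. All of the lower bounds use distributions with atoms.**

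***Index Terms*—Law of the iterated logarithm, lower bounds, Neyman–Pearson (NP) classification, oracle inequalities, universal consistency.**

## I. Introduction

A basic fact about standard classification on $\mathbb R^d$ is that a single learning rule can approach the optimal error for every distribution [8]. Scott and Nowak [1] carried much of the standard theory over to NP classification. They showed that their constrained form of structural risk minimization (NP-SRM) is strongly universally consistent whenever its hierarchy of classes satisfies an approximation condition. They also bounded its excess false alarm probability without assumptions on the distribution.

In this paper, we ask how far these results can be improved by any learning rule. We show that universal consistency is impossible on $\mathbb R^d$, and we identify the power that can be learned in its place. On countable spaces, we find the exact false alarm rate that strong consistency requires. We also show that the false alarm error admits no distribution-free oracle inequality alongside the known one for the miss error.

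### A. Motivation

Following [1], we work with nonrandomized classifiers, and optimality is understood within that class. This is natural when identical observations must receive identical decisions, as in diagnosis or fraud screening.

For known distributions, the restriction is harmless whenever a likelihood ratio test has size exactly $\alpha$. For a learner it can matter even then. A randomized classifier whose size is slightly too large can be scaled down at a small cost in power. A nonrandomized classifier may have spent its false alarm budget on atoms, such as a categorical value or a reading at the floor of a sensor. To reduce its size, it must then discard an entire atom or an entire region of high likelihood ratio. Each lower bound below exploits this choice.

### B. Previous Work on NP Classification

Cannon *et al.* [2] analyzed constrained empirical risk minimization over a fixed Vapnik–Chervonenkis (VC) class. Scott and Nowak [1] added model selection, consistency, and rates. Scott [3] proved oracle inequalities for criteria that combine the two errors into one number. Control of the level with high probability was obtained by Rigollet and Tong [4] for convex surrogate losses, and by Tong [5] for plug-in rules under regularity assumptions.

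The closest negative results concern restricted learners. Rigollet and Tong [4] show by example that tightening the empirical constraint can leave a nonvanishing excess miss probability. Kalan and Kpotufe [6] characterize minimax miss rates for learners that select from a fixed VC class. Huang [7], studying linear classifiers, notes that consistency is incompatible with guaranteeing the constraint in finite samples. Our lower bounds allow the learner to output any measurable set, and Theorems 2 and 3 use a single distribution for all sample sizes.

Several techniques are borrowed. Random singular measures were used by Devroye and Györfi [9] to rule out universal estimation in total variation. The change of measure in Lemma 5 is a version of Farrell's argument for sequential tests [10]. The nested construction that follows it is in the spirit of work on testing with finitely many errors [11], [12]. Theorem 4 uses the second moment method [13] and moment matching, as in the positivity tests of Juditsky and Nemirovski [14].

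### C. Notation

Let $\mathcal X$ be a standard Borel space, for example a Borel subset of $\mathbb R^d$. The level $\alpha\in(0,1)$ and the probability $\pi_0\in(0,1)$ of class 0 are fixed throughout. A distribution of $Z=(X,Y)$ is then specified by the *pair* $(P_0,P_1)$ of class-conditional distributions.

We identify a classifier $h$ with the Borel set on which it equals 1. Its false alarm probability, or size, is $R_0(h)=P_0(h)$. Its power is $W(h)=P_1(h)$, and its miss probability is $R_1(h)=1-W(h)$. Define
$$W^*=\sup\{W(h):R_0(h)\le\alpha\},\qquad R_1^*=1-W^*.$$
A classifier of size at most $\alpha$ and power $W^*$ is *optimal*.

The sample $Z^n$ consists of the first $n$ terms of an i.i.d. sequence, and $n_j$ of them belong to class $j$. Empirical quantities carry a hat. A *learner* maps $Z^n$, and possibly an independent random seed, to a classifier $\widehat h_n$. We assume that $\widehat h_n(x)$ is jointly measurable in the sample, the seed, and $x$. Probabilities over the sample and seed are denoted by $\mathbb P$. For $m\ge16$, define the decreasing function
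$$\ell(m)=\sqrt{2\alpha(1-\alpha)\frac{\log\log m}{m}}.$$

### D. Problem Statement

A learner has *asymptotic size* $\alpha$ at a pair if $\mathbb P(R_0(\widehat h_n)>\alpha+\gamma)\to0$ for every $\gamma>0$. It is *weakly consistent* if also $W(\widehat h_n)\to W^*$ in probability. It is *strongly consistent* if, with probability 1, $\limsup R_0(\widehat h_n)\le\alpha$ and $W(\widehat h_n)\to W^*$. A property is *universal* if it holds for every pair. We address three questions.

**Consistency:** How much power can be guaranteed by a learner of universal asymptotic size $\alpha$ (Section II)?

**Rates of Convergence:** When universal consistency is possible, how quickly can violations of the level vanish (Section III)?

**Oracle Inequalities:** Can the false alarm error adapt to the simplest class in a hierarchy that contains an optimal classifier (Section IV)?

## II. Consistency

### A. The Learnable Power

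By Lyapunov's theorem, the range of a finite vector measure in $\mathbb R^2$ is compact, whether or not the measure has atoms [15]. Applying this to $(P_0,P_1)$ gives the following.

*Lemma 1:* An optimal classifier exists. Moreover, for every $\eta>0$ there is $\gamma>0$ such that $R_0(h)\le\alpha+\gamma$ implies $W(h)\le W^*+\eta$.

Two kinds of classifiers can be approximated from data: those with room to spare in the constraint, and finite sets. Define
$$W^-=\sup\{W(h):R_0(h)<\alpha\},\qquad W^{\rm f}=\sup\{W(h):h\text{ finite},\ R_0(h)\le\alpha\}.$$
We call
$$W^\circ=\max\{W^-,W^{\rm f}\}$$
the *learnable power*. To compare it with $W^*$, write
$$P_1=Q+s\nu_0. \tag{1}$$
Here $s\nu_0$ is the nonatomic part of the component of $P_1$ that is singular with respect to $P_0$, and $s\in[0,1]$ is its mass.

*Proposition 1:* For every pair, $W^*/2\le W^\circ\le W^*$. Furthermore, $W^\circ=W^*$ if $s=0$, or if no finite set has $P_0$-measure exactly $\alpha$.

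*Proof:* Clearly $W^\circ\le W^*$. Let $h$ be optimal. If $P_0(h)<\alpha$, then $W^*=W^-$. Suppose therefore that $P_0(h)=\alpha$.

If the restriction of $P_0$ to $h$ is not concentrated on a finite set, then $h$ contains infinitely many disjoint sets of positive $P_0$-measure. Their $P_1$-measures tend to zero, and removing any one of them makes the size less than $\alpha$. Again $W^*=W^-$.

Otherwise, $h$ contains a finite set $F$ with $P_0(F)=\alpha$. Let $D$ be the countable set of atoms of $P_1$ in $h\setminus F$. Taking finite subsets of $D$ shows that $P_1(F\cup D)\le W^{\rm f}$. The rest of $h$ is $P_0$-null and contains no atom of $P_1$, so its $P_1$-measure is at most $s$. Hence $W^*\le W^{\rm f}+s$. Finally, $s\le W^-$ because $s\nu_0$ is carried by a $P_0$-null set. All the claims follow. □

The factor of two arises as in the greedy approximation for the knapsack problem: an optimal solution splits into two parts, and one keeps the better part.

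### B. A Learner Attaining $W^\circ$

Let $\{A_1,A_2,\ldots\}$ be a countable algebra generating the Borel sets. Let $U_1,U_2,\ldots$ be the class 1 observations in order of arrival. Define the candidates
$$C_{2j-1}=A_j,\qquad C_{2j}=\{U_i:\text{the $i$th least significant binary digit of $j$ is }1\}.$$
Every finite set of class 1 observations that is nonempty appears in this list, and $C_k$ depends only on $U_1,\ldots,U_k$.

Next we choose a tolerance. Let $B_m$ be the mean of the first $m$ terms of an i.i.d. Bernoulli($\alpha$) sequence. The law of the iterated logarithm states that $\limsup(B_m-\alpha)/\ell(m)=1$ almost surely. We may therefore choose $16<M_1<M_2<\cdots$ such that
$$\mathbb P\big(B_m-\alpha>(1+1/j)\ell(m)\text{ for some }m\ge M_j\big)\le2^{-j}.$$
Set $a(m)=(1+1/j)\ell(m)$ for $M_j\le m<M_{j+1}$, and $a(m)=2\ell(m)$ for $16\le m<M_1$. Then $a$ is decreasing and $a(m)/\ell(m)\to1$. By the Borel–Cantelli lemma, with probability 1,
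$$B_m\le\alpha+a(m)\quad\text{for all large }m. \tag{2}$$

With $K_n=\lfloor\log\log\min\{n_0,n_1\}\rfloor$, define
$$\widehat h_n=\arg\max_{h\in\{C_1,\ldots,C_{K_n}\}}\widehat W(h)\quad\text{s.t.}\quad\widehat R_0(h)\le\alpha+a(n_0). \tag{3}$$
Ties go to the smallest index. The output is the empty set if $\min\{n_0,n_1\}<16$ or if no candidate meets the constraint. This is the rule of [1], [2] with a data-dependent list and a smaller tolerance.

*Theorem 1:* For every pair, the learner (3) satisfies, with probability 1,
$$\limsup_{n\to\infty}\frac{R_0(\widehat h_n)-\alpha}{\ell(n_0)}\le1
\qquad\text{and}\qquad
\liminf_{n\to\infty}W(\widehat h_n)\ge W^\circ .$$
In particular, it is strongly consistent whenever $W^\circ=W^*$.

Appendix I contains the proof. By Proposition 1, the learner is strongly universally consistent when $\mathcal X$ is countable. On any $\mathcal X$, for a fixed pair, it is strongly consistent at all but countably many levels $\alpha$.

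### C. A Matching Lower Bound

Replacing $\nu_0$ in (1) by another nonatomic distribution singular to $P_0$ changes neither $W^*$ nor $W^\circ$. The next theorem shows that such a replacement holds any learner down to $W^\circ$, even a learner that knows $P_0$ and $Q$.

*Theorem 2:* Suppose that $P_0$ is not purely atomic and that $s>0$ in (1). Let $\widehat h_n$ have asymptotic size $\alpha$ at every pair whose class 0 distribution is $P_0$. Then there is a nonatomic distribution $\nu$, singular to $P_0$, such that under the pair $(P_0,Q+s\nu)$,
$$\liminf_{n\to\infty}W(\widehat h_n)\le W^\circ\quad\text{with probability 1.}$$

The proof appears in Appendix II.

*Corollary 1:* Let $\mathcal X$ be uncountable, and let $\widehat h_n$ have universal asymptotic size $\alpha$. Then there is a pair with $R_1^*=0$ for which
$$\limsup_{n\to\infty}R_1(\widehat h_n)\ge\tfrac12\quad\text{with probability 1.}$$
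Thus, no learner is weakly universally consistent, and $1/2$ is the largest fraction of $W^*$ that such a learner can guarantee asymptotically.

*Proof:* Let $x\in\mathcal X$, and let $\lambda$ and $\nu_0$ be mutually singular nonatomic distributions. Take
$$P_0=\alpha\delta_x+(1-\alpha)\lambda,\qquad P_1=\tfrac12\delta_x+\tfrac12\nu_0 .$$
The union of $\{x\}$ and a $\lambda$-null set carrying $\nu_0$ has size $\alpha$ and power 1. A set of size less than $\alpha$ omits $x$, and a finite set is $\nu_0$-null. Hence $W^\circ=1/2$, and Theorem 2 applies. The fraction $1/2$ is attained by Theorem 1 and Proposition 1. □

In this example, the likelihood ratio test has size exactly $\alpha$ and never misses. Randomization would therefore be of no use if the distributions were known.

*Remark 1:* The consistency theorem for NP-SRM [1, Th. 6] assumes that, for every distribution, classifiers of size at most $\alpha$ in the hierarchy approach $R_1^*$. That conditional statement is not contradicted. Corollary 1 shows that no hierarchy of finite or VC classes on an uncountable space meets its assumption. In particular, the consistency asserted for histograms in [1, Example 4] cannot hold for all distributions.

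*Remark 2:* The obstruction disappears for randomized classifiers $\phi:\mathcal X\to[0,1]$. If $\phi$ has size at most $\alpha$, then $(1-\gamma)\phi$ has size less than $\alpha$ and loses at most $\gamma$ in power. The analog of $W^-$ is then the optimal power.

## III. Rates of Convergence

Scott and Nowak [1, Prop. 2] obtain false alarm rates of order $(\log n/n)^{(1-\tau)/2}$, where $\tau\in(0,1)$ governs the growth of the hierarchy. Theorem 1 gives the almost sure rate $\ell(n_0)$. One might hope that, for each fixed distribution, a consistent learner could eventually stop violating the level altogether. This is impossible, and even the constant in Theorem 1 cannot be reduced.

*Theorem 3:* Suppose that $\mathcal X$ contains a countably infinite set, identified with $\mathbb N=\{1,2,\ldots\}$. Let $P_1(i)=2\cdot3^{-i}$.

1) If $\widehat h_n$ is strongly consistent at $(P_0,P_1)$ for every $P_0$ on $\mathbb N$, then for some such $P_0$,
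$$\limsup_{n\to\infty}\frac{R_0(\widehat h_n)-\alpha}{\ell(n_0)}\ge1\quad\text{with probability 1.}$$

2) If $\widehat h_n$ is weakly consistent at all these pairs, then for some such $P_0$,
$$\limsup_{n\to\infty}\sqrt n\,\big(R_0(\widehat h_n)-\alpha\big)=\infty\quad\text{with probability 1.}$$

The proof is in Appendix III. The idea is as follows. With this $P_1$, finding the optimal classifier amounts to finding the digits of a greedy expansion of $\alpha$ in the masses of $P_0$. When the expansion terminates, a consistent learner must commit to a set of size exactly $\alpha$. We then perturb $P_0$ so that this set is slightly too large and the new expansion again terminates. The step can be repeated indefinitely.

*Corollary 2:* The following trichotomy holds.

1) If $\mathcal X$ is finite, some strongly universally consistent learner satisfies $R_0(\widehat h_n)\le\alpha$ for all large $n$, almost surely, for every pair.
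2) If $\mathcal X$ is countably infinite, strongly universally consistent learners exist. The smallest constant that such a learner can guarantee as an almost sure bound on $\limsup(R_0(\widehat h_n)-\alpha)/\ell(n_0)$, for every pair, is 1.
3) If $\mathcal X$ is uncountable, no universally consistent learner exists.

*Proof:* In the first case, $R_0$ takes finitely many values, so the claim follows from Theorem 1. The second case combines Theorems 1 and 3. The third is Corollary 1. □

## IV. Structural Risk Minimization and the False Alarm Error

Consider finite classes $\mathcal H^1,\ldots,\mathcal H^K$. According to [1, Th. 5 and Sec. III-B], NP-SRM satisfies, with high probability,
$$R_0(\widehat h_n)-\alpha\le\epsilon_0(K), \tag{4}$$
$$R_1(\widehat h_n)-R_1^*\le\min_{k\le K}\Big(\epsilon_1(k)+\inf_{h\in\mathcal H^k:\,R_0(h)\le\alpha}R_1(h)-R_1^*\Big). \tag{5}$$
At fixed confidence, $\epsilon_j(k)$ has order $\sqrt{(\log|\mathcal H^k|+k)/n_j}$. The miss bound adapts to the best class, while the false alarm bound always pays for the largest. Scott and Nowak point out this asymmetry. We show that it is not a defect of their method.

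Call a learner *$b$-accurate for $\mathcal H$* at sample size $n$ if
$$\mathbb P\big(R_1(\widehat h_n)-R_1^*\le b\big)\ge\tfrac34$$
for every pair for which $\mathcal H$ contains an optimal classifier. For large $n$, inequality (5) gives this property for $\mathcal H^K$ with $b$ of order $\sqrt{(\log|\mathcal H^K|+K)/n}$.

*Theorem 4:* There is $c>0$, depending only on $\alpha$, for which the following hold at every sample size $n$.

1) On any infinite $\mathcal X$, there are classes $\mathcal H^1\subset\mathcal H^2\subset\cdots$ with $|\mathcal H^k|\le2^{k+1}$ and the following property. If $K\ge2$, $0<b\le c$, and $\widehat h_n$ is $b$-accurate for $\mathcal H^K$, then some pair has an optimal classifier in $\mathcal H^1$ and satisfies
$$\mathbb P\Big(R_0(\widehat h_n)-\alpha\ge c\min\Big\{b,\frac{K}{nb}\Big\}\Big)\ge\frac12 .$$

2) Let $\mathcal H$ shatter a set of $V\ge100$ points, and let $h_0$ be a classifier containing exactly two of them. If $0<b\le c/\log^2V$ and $\widehat h_n$ is $b$-accurate for $\mathcal H$, then for some pair $h_0$ is optimal and
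$$\mathbb P\Big(R_0(\widehat h_n)-\alpha\ge c\min\Big\{b,\frac{V}{nb\log^3V}\Big\}\Big)\ge\frac12 .$$

Appendix IV gives the proof. In part 1), take $b=C\sqrt{K/n}$ for any constant $C$, with $K/n$ small enough that $b\le c$. The excess false alarm probability is then at least of order $\sqrt{K/n}$, matching (4). An oracle told to use $\mathcal H^1$ would incur only $O(n^{-1/2})$. Part 2) shows that familiar hierarchies behave in the same way, up to logarithmic factors.

*Example 1:* Let $\mathcal H^k$ consist of the histogram classifiers on $[0,1]^d$ with bin width $1/k$. Let $h_0\in\mathcal H^2$ be a single cell, and let $K\ge4$ be even with $K^d\ge200$. Among the cells of width $1/K$, take the centers of two inside $h_0$ and of all those outside it. These $V\ge K^d/2$ points are shattered by $\mathcal H^K$.

Suppose that $n$ exceeds a sufficiently large multiple of $V\log^4V$. Any learner satisfying (5) up to a constant then has, for some pair with optimal classifier $h_0$, an excess false alarm probability of order at least $\sqrt{V/n}/\log^3V$ with probability at least $1/2$. The bound (4) has order $\sqrt{V/n}$.

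## V. Conclusion

For nonrandomized classifiers, distribution-free NP learning differs from standard learning in three ways. On uncountable spaces, only half of the optimal power can be guaranteed. On countably infinite spaces, strong consistency forces violations of the level at the rate of the iterated logarithm. In model selection, the false alarm error must in general pay for the richest class against which the miss error competes.

Each effect depends on atoms, so stronger guarantees require randomized classifiers or assumptions on the distribution. We have not determined the best attainable power when $P_0$ is purely atomic and $s>0$, nor the exact logarithmic factor in Example 1.

## Appendix I: Proof of Theorem 1

Condition on the labels, for which $n_0,n_1\to\infty$ almost surely. The two class sequences are then independent and i.i.d. Let $\widehat P_{j,m}$ be the empirical measure of the first $m$ observations of class $j$.

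We use the maximal form of Hoeffding's inequality. For a fixed set $C$ and $t>0$,
$$\mathbb P\big(P_0(C)-\widehat P_{0,m}(C)\ge t\text{ for some }m\ge M\big)\le e^{-2Mt^2}. \tag{6}$$
This is the maximal inequality for the nonnegative supermartingale $\exp\{4tm(P_0(C)-\widehat P_{0,m}(C))-2t^2m\}$.

First consider the false alarm error. Condition also on the class 1 sequence, which fixes the candidates, and let $\gamma>0$. Call $k$ *bad at* $m\ge16$ if
$$k\le\log\log m,\qquad P_0(C_k)>\alpha+(1+\gamma)a(m),\qquad \widehat P_{0,m}(C_k)\le\alpha+a(m).$$
Let $m_k$ be the least $m$ satisfying the first two conditions. If there is none, $k$ is never bad. If $k$ is bad at $m$, then $m\ge m_k$ and
$$P_0(C_k)-\widehat P_{0,m}(C_k)>(1+\gamma)a(m_k)-a(m)\ge\gamma a(m_k).$$
By (6), the probability that $k$ is ever bad is at most
$$\exp\{-2\gamma^2m_k\,a(m_k)^2\}\le\exp\{-4\gamma^2\alpha(1-\alpha)k\}.$$
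This is summable, so almost surely only finitely many $k$ are ever bad. By the strong law of large numbers, each of them is bad at only finitely many $m$. Hence $R_0(\widehat h_n)\le\alpha+(1+\gamma)a(n_0)$ for all large $n$. Letting $\gamma\downarrow0$ along a sequence proves the first claim.

Now consider the power. Given $U_1,\ldots,U_k$, the set $C_k$ is fixed and the later observations are i.i.d. The first $k$ observations affect $\widehat P_{1,m}(C_k)$ by at most $k/m$. Hoeffding's inequality, the union bound, and the Borel–Cantelli lemma therefore give
$$\max_{k\le\log\log m}|\widehat P_{1,m}(C_k)-P_1(C_k)|\to0\quad\text{almost surely.}$$
Every candidate with $P_0(C_k)\le\alpha$ eventually satisfies the constraint in (3). This follows from the strong law if the inequality is strict, and from (2) otherwise. Consequently,
$$\liminf_n W(\widehat h_n)\ge\sup\{P_1(C_k):P_0(C_k)\le\alpha\}.$$

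The right side is at least $W^-$, since every Borel set can be approximated in $(P_0+P_1)$-measure by the sets $A_j$. It is at least $W^{\rm f}$, since almost surely every atom of $P_1$ appears among the $U_i$, and deleting the other points of a finite set does not reduce its power. This proves the second claim. Finally, Lemma 1 and the first claim give $\limsup W(\widehat h_n)\le W^*$. □

## Appendix II: Proof of Theorem 2

Let $\lambda$ be the nonatomic part of $P_0$, normalized to have mass 1. Any two standard Borel spaces with nonatomic probability measures are related by a measure-preserving Borel isomorphism [16, Th. 17.41]. We may therefore assume that $\mathcal X=\{0,1\}^{\mathbb N}$ and that $\lambda$ is the law of independent fair bits.

Write $w$ for the learnable power of the given pair. For any nonatomic distribution $\nu$, the pair $(P_0,Q+s\nu)$ has
$$W^{\rm f}=\sup\{Q(h):h\text{ finite},\,P_0(h)\le\alpha\},\qquad W^-\le s+\sup\{Q(h):P_0(h)<\alpha\}.$$
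The inequality is an equality when $\nu$ is singular to $P_0$. Thus, the learnable power is always at most $w$. If $\nu\ll\lambda$, then $Q+s\nu$ has no nonatomic singular part, and Proposition 1 gives
$$W^*\le w\quad\text{for the pair }(P_0,Q+s\nu). \tag{7}$$

We now construct a random singular measure. Let $k_1=2$ and $k_{t+1}\ge k_t+2$ be integers to be chosen. Let $\theta_t:\{0,1\}^{k_t-1}\to\{0,1\}$ be independent, uniformly random functions. For $t\le\infty$, let $\nu^t_\theta$ be the law of a sequence generated as follows. For each integer $u\le t$, bit $k_u$ equals $\theta_u$ applied to the preceding bits. All other bits are independent and fair.

For finite $t$, we have $\nu_\theta^t\ll\lambda$. The measure $\nu^\infty_\theta$ is carried by a $\lambda$-null set, and it is nonatomic because infinitely many bits remain free. It is therefore singular to $P_0$.

*Lemma 2:* Fix $\theta_1,\ldots,\theta_t$. The average of $(\nu_\theta^\infty)^{\otimes N}$ over the remaining functions is within total variation distance $N^22^{-(k_{t+1}-1-t)}$ of $(\nu^t_\theta)^{\otimes N}$.

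*Proof:* The prefixes of length $k_{t+1}-1$ of the $N$ points have the same joint law under both measures. Each prefix has $k_{t+1}-1-t$ free bits, so the stated quantity bounds the probability that two prefixes coincide.

If the prefixes are distinct, each later function $\theta_u$ is evaluated at $N$ distinct arguments that are independent of $\theta_u$. Its values there are independent fair bits. Thus, given distinct prefixes, all remaining bits are independent and fair under both measures. □

Suppose that $k_1,\ldots,k_t$ have been chosen. There are only finitely many pairs $(P_0,Q+s\nu^t_\theta)$, and the learner has asymptotic size $\alpha$ at each. By (7) and Lemma 1, we can choose $N_t$, larger than its predecessors, such that under each of these pairs,
$$\mathbb P\big(W(\widehat h_{N_t})>w+1/t\big)\le2^{-t}.$$
We also require $2e^{-2N_t/t^2}\le2^{-t}$. Then choose $k_{t+1}$ so large that the bound of Lemma 2, with $N=2N_t$, is at most $2^{-t}$.

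The power depends on the class 1 distribution, so we replace it by an observable quantity. Draw $N_t$ additional class 1 points, and let $T_t$ be the fraction of them in $\widehat h_{N_t}$. Under any pair, Hoeffding's inequality gives
$$\mathbb P\big(|T_t-W(\widehat h_{N_t})|>1/t\big)\le2^{-t}. \tag{8}$$
Hence $\mathbb P(T_t>w+2/t)\le2\cdot2^{-t}$ under $(P_0,Q+s\nu^t_\theta)$.

The statistic $T_t$ is a fixed function of the seed and $2N_t$ observations, of which at most $2N_t$ come from the component $\nu$. By Lemma 2, the same event has probability at most $3\cdot2^{-t}$ under $(P_0,Q+s\nu^\infty_\theta)$, averaged over $\theta$. Applying (8) again, we obtain under this average
$$\mathbb P\big(W(\widehat h_{N_t})>w+3/t\big)\le4\cdot2^{-t}.$$
By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\theta$ we have $\limsup_tW(\widehat h_{N_t})\le w$ with probability 1. Take $\nu=\nu^\infty_\theta$ for any such $\theta$. □

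## Appendix III: Proof of Theorem 3

Let $p$ be a distribution on $\mathbb N$, and let $S$ be a finite set with largest element $m$. Call $p$ *critical with set* $S$ if the following hold.

**C1:** $p(S)=\alpha$, and $p(S\cap[1,i-1])+p_i>\alpha$ for every $i<m$ outside $S$.

**C2:** $p_i=2^{m-i}p_m$ for all $i\ge m$, and $0<p_m<\alpha(1-\alpha)$.

Critical distributions exist. With $u=\alpha(1-\alpha)/4$, take $p_1=\alpha-u$, $p_2=1-\alpha-u$, $p_i=2^{3-i}u$ for $i\ge3$, and $S=\{1,3\}$.

*Lemma 3:* If $p$ is critical with set $S$, there is $\gamma>0$ such that every $h$ with $p(h)\le\alpha+\gamma$ and $P_1(h)\ge P_1(S)-\gamma$ contains $S$.

*Proof:* Suppose that $h\cap\mathbb N$ and $S$ first differ at $i\le m$. If $i\in h$, then **C1** shows that $p(h)$ exceeds $\alpha$ by a margin independent of $h$. If $i\in S$, then
$$P_1(S)-P_1(h)\ge2\cdot3^{-i}-\sum_{j>i}2\cdot3^{-j}\ge3^{-m}.$$
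Both cases are excluded for small $\gamma$. □

For $0<\Delta<1-\alpha$, define $p^\Delta$ by multiplying $p$ by $1+\Delta/\alpha$ on $S$ and by $1-\Delta/(1-\alpha)$ off $S$. Then $p^\Delta(S)=\alpha+\Delta$, and the total variation distance between $p$ and $p^\Delta$ is $\Delta$.

*Lemma 4:* If $p$ is critical, then $p^\Delta$ is critical for a dense set of $\Delta$ in some interval $(0,\Delta_0)$.

*Proof:* Removing $m$ from $S$ leaves the budget
$$A(\Delta)=\alpha-p^\Delta(S\setminus\{m\})=p_m-\Delta(1-p_m/\alpha).$$
For $j\ge1$, the point $m+j$ has mass $2^{-j}B(\Delta)$, where $B(\Delta)=p_m(1-\Delta/(1-\alpha))$. The ratio $A/B$ is continuous and equals 1 at zero. It is strictly decreasing because $p_m<\alpha(1-\alpha)$. Hence, for a dense set of small $\Delta$, it equals $\sum_{j\in J}2^{-j}$ for a finite nonempty $J\subset\mathbb N$.

For such $\Delta$, put $S'=(S\setminus\{m\})\cup(m+J)$, so that $p^\Delta(S')=\alpha$. The inequalities in **C1** hold for $i<m$ by continuity, provided $\Delta$ is small. The one for $i=m$ holds because $p^\Delta(S)>\alpha$. Those for $i=m+j$ with $j\notin J$ hold because $2^{-j}>\sum_{j'\in J,\,j'>j}2^{-j'}$. Finally, **C2** is inherited from $p$, since $\max S'>m$. □

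Write $\mathbb P_\Delta$ for probabilities under $(p^\Delta,P_1)$, with $p^0=p$. Define
$$d_t(n)=\begin{cases}(1-2^{-t})\,\ell(\pi_0n)&\text{for part 1),}\\ t/\sqrt n&\text{for part 2).}\end{cases}$$

*Lemma 5:* Let $p$ be critical with set $S$, and let $t\ge1$. Under the hypothesis of the corresponding part of the theorem, there are arbitrarily large $n$ with
$$\mathbb P_{d_t(n)}(\widehat h_n\not\supset S)<2^{-t}.$$

*Proof:* For part 2), weak consistency and Lemma 3 give $\mathbb P_0(\widehat h_n\not\supset S)\to0$. The likelihood ratio of $Z^n$ under $\mathbb P_\Delta$ relative to $\mathbb P_0$ has second moment
$$\Big(1+\frac{\pi_0\Delta^2}{\alpha(1-\alpha)}\Big)^n$$
under $\mathbb P_0$. This is bounded when $\Delta=t/\sqrt n$, so the claim follows from the Cauchy–Schwarz inequality.

For part 1), put $\eta=2^{-t}$ and suppose that $\mathbb P_{d_t(n)}(\widehat h_n\not\supset S)\ge\eta$ for all large $n$. By strong consistency and Lemma 3, there is $N$ such that the stopping time
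$$\tau=\inf\{n\ge N:\widehat h_n\not\supset S\}$$
satisfies $\mathbb P_0(\tau<\infty)\le\eta/2$. For large $i$, define
$$v_i=i^i,\qquad \Delta_i=d_t(v_i),\qquad E_i=\{v_{i-1}<\tau\le v_i\}.$$
Note that $\log\log v_i\sim\log i$.

The Kullback–Leibler divergence between the laws of the first $v_{i-1}$ observations under $\mathbb P_{\Delta_i}$ and $\mathbb P_0$ is $O(v_{i-1}\Delta_i^2)=O((\log i)/i)$. By Pinsker's inequality, $\mathbb P_{\Delta_i}(\tau\le v_{i-1})\le\eta/2+o(1)$. Our supposition gives $\mathbb P_{\Delta_i}(\tau\le v_i)\ge\eta$. Hence
$$\mathbb P_{\Delta_i}(E_i)\ge\eta/2-o(1).$$

Let $L_i$ be the log-likelihood ratio of the first $v_i$ observations. Under $\mathbb P_{\Delta_i}$, its variance is $O(\log i)$ and its mean is
$$(1+o(1))\frac{\pi_0v_i\Delta_i^2}{2\alpha(1-\alpha)}=\big((1-\eta)^2+o(1)\big)\log i .$$
By Chebyshev's inequality, $\mathbb P_{\Delta_i}(L_i\le\log i)\to1$. Therefore, for large $i$,
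$$\mathbb P_0(E_i)\ge\frac1i\,\mathbb P_{\Delta_i}\big(E_i\cap\{L_i\le\log i\}\big)\ge\frac{\eta}{4i}.$$
The events $E_i$ are disjoint and these bounds have infinite sum, a contradiction. □

We now build $P_0$. Start with any critical $p^{(1)}$. Given $p^{(t)}$, critical with set $S_t$, use Lemma 5 to select a large sample size $N_t$. At a fixed sample size, probabilities are continuous in $\Delta$. By Lemma 4, there is therefore $D_t\in[d_t(N_t),2d_t(N_t)]$ such that $p^{(t+1)}=(p^{(t)})^{D_t}$ is critical and
$$\mathbb P(\widehat h_{N_t}\not\supset S_t)<2^{-t}\quad\text{under }(p^{(t+1)},P_1).$$
Since $d_t(n)\to0$, we may take $N_t$ larger than its predecessors and so large that
$$D_t\le2^{-t}\min\{D_u,1/N_u\}\quad\text{for all }u<t.$$

The distributions $p^{(t)}$ then converge in total variation to a distribution $P_0$. Its distance from $p^{(t+1)}$ is at most
$$\sum_{u>t}D_u\le2^{-t}\min\{D_t,1/N_t\}.$$
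It follows that, under $(P_0,P_1)$,
$$P_0(S_t)\ge\alpha+(1-2^{-t})D_t,\qquad\mathbb P(\widehat h_{N_t}\not\supset S_t)\le2\cdot2^{-t}.$$
By the Borel–Cantelli lemma, with probability 1,
$$R_0(\widehat h_{N_t})-\alpha\ge(1-2^{-t})\,d_t(N_t)\quad\text{for all large }t.$$
This proves part 2). Part 1) follows because $\ell(n_0)/\ell(\pi_0n)\to1$ almost surely. □

## Appendix IV: Proof of Theorem 4

Both parts use distributions on three points $x_0,x_1,x_2$ and a finite set $U$. Let $r=32b$, with $c$ small enough that $r\le1/2$. Let
$$0<\mu\le\mu_\alpha=\min\{\alpha,(1-\alpha)/8\}.$$

Fix one distribution $P_1$ with $P_1(x_1)=(1-r)/16$ and $P_1(U)\le1/4$, placing the remaining mass, at least $11/16$, on $x_0$. Every $P_0$ considered will satisfy
$$P_0(x_1)=\mu(1-r),\qquad P_0(x_0)=\alpha-\mu(1-r),\qquad P_0(U)\le8\mu,$$
with the remaining mass on $x_2$. The set $\{x_0,x_1\}$ has size $\alpha$. Denote its power by $w_0$.

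Call $P_0$ *plain* if $P_0(u)\ge16\mu P_1(u)$ for all $u\in U$. Call it *planted* if some $T\subset U$ has $P_1(T)=1/16$ and $P_0(T)=\mu(1-r)$.

*Lemma 6:* If $P_0$ is plain, then $\{x_0,x_1\}$ is optimal, and $W(h)\ge w_0+b$ implies $R_0(h)\ge\alpha+16\mu b$. If $P_0$ is planted, then $W^*\ge w_0+2b$.

*Proof:* A set omitting $x_0$ has power at most $5/16<w_0$. In the plain case, $P_0\ge16\mu P_1$ away from $x_0$, with equality at $x_1$. Thus, every $h$ containing $x_0$ satisfies
$$R_0(h)-\alpha\ge16\mu\,(W(h)-w_0).$$
This gives the first two claims. In the planted case, $\{x_0\}\cup T$ has size $\alpha$ and power $w_0+r/16=w_0+2b$. □

Since $P_1$ is fixed, the event $E=\{W(\widehat h_n)\ge w_0+b\}$ is the same for all pairs considered. We will find a plain $P_0$ under which $\mathbb P(E)\ge1/2$.

### A. Proof of Part 1)

Choose disjoint copies $U_k$ of $\{0,1\}^k$, $k\ge2$, in $\mathcal X\setminus\{x_0,x_1,x_2\}$. For nonzero $v\in\{0,1\}^k$, let $\chi_v(u)=(-1)^{u\cdot v}$ and $T_v=\{u\in U_k:\chi_v(u)=1\}$. Set $\mathcal H^1=\{\emptyset,\{x_0,x_1\}\}$, and obtain $\mathcal H^k$ from $\mathcal H^{k-1}$ by adding the sets $\{x_0\}\cup T_v$. Then $|\mathcal H^k|\le2^{k+1}$.

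Take $U=U_K$, with $P_1$ uniform on $U$ of total mass $1/8$. The distribution $P_0$ that is uniform on $U$ with total mass $2\mu$ is plain. Multiplying it on $U$ by $1-r\chi_v$ gives a planted distribution.

For this planted distribution, $\{x_0\}\cup T_v\in\mathcal H^K$ is optimal. Indeed, an optimal set contains $x_0$, and $T_v$ fills the remaining budget exactly with points of largest likelihood ratio outside $x_0$. By $b$-accuracy and Lemma 6, $\mathbb P(E)\ge3/4$ for each $v$.

Choose $\mu=\min\{\mu_\alpha,K/(8nr^2)\}$. By orthogonality of the $\chi_v$, the chi-square divergence of the uniform mixture of planted sample laws from the plain sample law is
$$\frac{(1+2\pi_0\mu r^2)^n-1}{2^K-1}\le\frac{e^{K/4}-1}{2^K-1}\le\frac14 .$$
Their total variation distance is at most half the square root of this, hence at most $1/4$. Thus, $\mathbb P(E)\ge1/2$ under the plain distribution. On $E$, the excess false alarm probability is at least
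$$16\mu b=\min\{16\mu_\alpha b,\ K/(512nb)\}.$$

### B. Proof of Part 2)

Let $m=\lfloor(V-3)/8\rfloor\ge12$, $L=\lceil\log_2(32m)\rceil$, and $\rho=rL^2$. For small $c$, the assumption on $b$ ensures that $\rho\le1$.

*Lemma 7:* There are distributions $\Lambda_0$ on $[0,\rho]$ and $\Lambda_1$ on $[-r,\rho]$ with the same first $L$ moments, such that $\Lambda_1(\{-r\})\ge2/5$.

*Proof:* Let $f(z)=\mathsf T_L(1-2z/\rho)$, where $\mathsf T_L$ is the Chebyshev polynomial of degree $L$. Let $0=z_0<\cdots<z_L=\rho$ be the points where $f(z_i)=(-1)^i$. Lagrange interpolation gives weights $\omega_i$, with signs $(-1)^i$, such that
$$g(-r)=\sum_i\omega_ig(z_i)$$
for all polynomials $g$ of degree at most $L$. Taking $g=1$ and $g=f$ gives
$$\sum_i\omega_i=1,\qquad\sum_i|\omega_i|=\mathsf T_L(1+2/L^2)\le\mathsf T_L(\cosh(2/L))=\cosh2<4.$$
Hence the sum $\Omega$ of the positive weights is at most $5/2$. Take
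$$\Lambda_0=\frac1\Omega\sum_{\omega_i>0}\omega_i\delta_{z_i},\qquad \Lambda_1=\frac1\Omega\Big(\delta_{-r}+\sum_{\omega_i<0}|\omega_i|\delta_{z_i}\Big).\qquad\square$$

Let $x_0,x_1$ be the two shattered points in $h_0$. Choose $x_2$ and $U=\{u_i,u_i':1\le i\le4m\}$ among the other shattered points. Set
$$P_1(u_i)=\frac1{16m},\quad P_1(u_i')=0,\quad P_0(u_i)=\frac{\mu(1+\theta_i)}m,\quad P_0(u_i')=\frac{\mu(1-\theta_i)}m .$$
By shattering, $\mathcal H$ contains an optimal classifier for every $\theta$.

Draw the $\theta_i$ independently from $\Lambda_0$, or independently from $\Lambda_1$. Under $\Lambda_0$, the distribution $P_0$ is always plain. Under $\Lambda_1$, it is planted whenever at least $m$ of the $\theta_i$ equal $-r$. By Hoeffding's inequality, this fails with probability at most $e^{-8m(0.15)^2}\le1/8$. Therefore, $\mathbb P(E)\ge5/8$ under the $\Lambda_1$ mixture.

To compare the two mixtures, first reveal the sample with each couple $\{u_i,u_i'\}$ merged into one point. The law of this information does not depend on $\theta$. Let $N_i$ be the number of class 0 observations in couple $i$. Their remaining information consists of signs $\sigma_1,\ldots,\sigma_{N_i}$, with density $\prod_j(1+\theta_i\sigma_j)$ relative to fair signs. Under either mixture, different couples are conditionally independent.

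By Parseval's identity and Lemma 7, the squared $L^2$ distance between the two mixture densities for couple $i$ is at most
$$4\sum_{j>L}\binom{N_i}{j}\rho^{2j}.$$
Total variation is at most half the $L^2$ distance, and $\mathbb E\binom{N_i}{j}\le(2n\mu/m)^j/j!$. Summing over couples and applying Jensen's inequality, the total variation distance between the mixtures is at most
$$4m\Big(\sum_{j>L}\frac{(2n\mu\rho^2/m)^j}{j!}\Big)^{1/2}.$$

Choose $\mu=\min\{\mu_\alpha,\,mL/(22n\rho^2)\}$. Each summand is then at most $(eL/(11j))^j\le4^{-j}$, so the distance is at most $4m2^{-L}\le1/8$. Consequently, $\mathbb P(E)\ge1/2$ under the $\Lambda_0$ mixture, and hence under some plain $P_0$. For this pair, $h_0$ is optimal, and on $E$ the excess false alarm probability is at least
$$16\mu b=\min\Big\{16\mu_\alpha b,\ \frac{m}{1408\,nbL^3}\Big\}.$$
Since $m\asymp V$ and $L\asymp\log V$, the theorem follows. □

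## References

[1] C. Scott and R. Nowak, "A Neyman–Pearson approach to statistical learning," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, pp. 3806–3819, 2005.

[2] A. Cannon, J. Howse, D. Hush, and C. Scovel, "Learning with the Neyman–Pearson and min-max criteria," Los Alamos National Laboratory, Tech. Rep., 2002.

[3] C. Scott, "Performance measures for Neyman–Pearson classification," *IEEE Trans. Inf. Theory*, vol. 53, no. 8, pp. 2852–2863, 2007.

[4] P. Rigollet and X. Tong, "Neyman–Pearson classification, convexity and stochastic constraints," *J. Mach. Learn. Res.*, vol. 12, pp. 2831–2855, 2011.

[5] X. Tong, "A plug-in approach to Neyman–Pearson classification," *J. Mach. Learn. Res.*, vol. 14, pp. 3011–3040, 2013.

[6] M. M. Kalan and S. Kpotufe, "Distribution-free rates in Neyman–Pearson classification," arXiv:2402.09560, 2024.

[7] Y. Huang, "Tightening control in Neyman–Pearson linear classification," arXiv:2607.03590, 2026.

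[8] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer-Verlag, 1996.

[9] L. Devroye and L. Györfi, "No empirical probability measure can converge in the total variation sense for all distributions," *Ann. Statist.*, vol. 18, pp. 1496–1499, 1990.

[10] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, pp. 36–72, 1964.

[11] T. M. Cover, "On determining the irrationality of the mean of a random variable," *Ann. Statist.*, vol. 1, pp. 862–871, 1973.

[12] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, pp. 106–117, 1994.

[13] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer-Verlag, 2003.

[14] A. Juditsky and A. Nemirovski, "On nonparametric tests of positivity/monotonicity/convexity," *Ann. Statist.*, vol. 30, pp. 498–527, 2002.

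[15] P. R. Halmos, "The range of a vector measure," *Bull. Amer. Math. Soc.*, vol. 54, pp. 416–421, 1948.

[16] A. S. Kechris, *Classical Descriptive Set Theory*. New York: Springer-Verlag, 1995.
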